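# Three copies suffice to classify string-net phases of matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** No linear function of a quantum state separates two topological phases, and the known guarantee for learning such phases from classical shadows assumes that a suitable nonlinear order parameter exists. We prove that one exists, with degree three, for all two-dimensional string-net phases. Here a phase consists of string-net ground states dressed by local circuits of constant depth. For any two string-net models with inequivalent anyon theories and any depth $D$, a cubic function of the reduced density matrix of one disk separates all their depth-$D$ states. The size of the disk and the margin depend on the models and on $D$, but not on the system size. The degree is optimal, because some pairs of phases cannot be distinguished by any measurement on two copies. It follows that, in large systems, a classical learning algorithm classifies these phases from three randomized Pauli snapshots per state and a number of training states independent of the system size. The underlying result is that the Turaev–Viro invariant of every closed oriented three-manifold, times a known power of the total quantum dimension, is a limit of ratios of explicit cubic functions, uniformly over all depth-$D$ circuits. For circuits of fixed depth, this disproves a conjecture of Sheffer, Stern and Berg according to which the number of copies must grow with the complexity of the phase.

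## I. Introduction

A symmetry-breaking phase is recognized by measuring an order parameter. Whether anything similar is possible for topological phases is a basic question of many-body physics. It also determines what a machine learning (ML) algorithm can extract from measurements on such phases.

Huang, Kueng, Torlai, Albert and Preskill [1] proved two results on this question. First, no linear function $\operatorname{tr}(O\rho)$ separates two topological phases. Second, classical ML learns to classify two phases from classical shadows [2], provided that they are separated by a well-conditioned nonlinear function of few-body reduced density matrices. The existence of that function is a hypothesis of their theorem, and its degree enters the exponent of the running time. This leaves open whether the function exists and how nonlinear it has to be.

The familiar candidates do not settle the matter. Topological entanglement entropy [3] records a single number that many phases share, and constant-depth circuits can add spurious contributions to it [4]. Finer invariants can be obtained by permuting several copies of the state [5, 6]. Those constructions have been established for exactly solvable wavefunctions, and they use more copies for more complicated invariants. Sheffer, Stern and Berg [5] conjectured that this growth is unavoidable: after suitable shallow random circuits, twisted $\mathbb Z_N$ gauge theories with $N$ prime should be indistinguishable with fewer than $2N$ copies.

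We show that three copies are always enough for string-net phases [7]. This class includes the trivial phase, the toric code, all twisted gauge theories with finite gauge group, and non-abelian doubled theories such as doubled Fibonacci. For every pair of inequivalent anyon theories in the class and every circuit depth, we construct a cubic order parameter. We assume neither translation invariance nor genericity of the circuit. The hypothesis of [1] therefore holds for all these pairs, including pairs with identical modular data [8].

Three ideas enter the proof. Every closed oriented three-manifold is a threefold branched cover of the sphere [9], so the complexity of an invariant can be placed in the shape of the permuted regions while the number of copies stays fixed. The resulting permutation pattern has a companion with the same local geometry and simple topology, and comparing the two cancels all local contributions. Finally, random unitaries placed along the boundaries of the regions suppress the spurious contributions of every circuit of the given depth.

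As in [1], phases are defined by constant-depth circuits. We do not treat chiral phases or quasi-local evolutions with tails. Our constants are independent of the system size but very large.

## II. Constructing cubic functions of a quantum state

Consider a triangular lattice on a torus with equal side lengths. Each of its $n$ triangles is a site of dimension $q$. A unitary fusion category $\mathcal C$ defines a string-net model, reviewed in Appendix A. Its anyon theory is the Drinfeld center $\mathcal Z(\mathcal C)$, whose total quantum dimension we denote by $\mathcal D$. We write $\tau_{\mathcal C}(M)$ for its Turaev–Viro partition function on a closed oriented three-manifold $M$. Let
$$\Phi_D(\mathcal C)=\{U\rho_0U^\dagger:\ \rho_0\text{ a ground state},\ U\text{ a depth-}D\text{ circuit of gates on adjacent sites}\}.$$
The gates are arbitrary, and each site may include ancillas.

Draw a connected trivalent plane graph $\Gamma$ along lattice edges inside a disk, with parallel edges allowed. A *pattern* $\pi$ assigns a permutation $\pi_F\in S_3$ to each face $F$, with the identity on the outer face. Let $P_\pi$ permute the three copies of each site in $F$ according to $\pi_F$, and set
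$$Z_\pi(\rho)=\operatorname{tr}(P_\pi\,\rho^{\otimes3}).$$
A pattern is *admissible* if, at every vertex, one face carries an even permutation and the other two carry different transpositions. Its *reference pattern* $\pi^\circ$ is obtained by replacing every even permutation with the identity.

An admissible pattern defines a closed three-manifold $M_\pi$. Regard $\Gamma$ as lying on the boundary of a ball. Take three "ket" balls and three "bra" balls, and glue ket $i$ to bra $\pi_F(i)$ along each face $F$.

Next, place one patch around each vertex of $\Gamma$ and $L$ disjoint patches along each edge, all of radius $O(D+1)$. Append a fixed number of ancillas to each site. Let $V$ be a product of independent Haar-random unitaries, one on each patch, and define
$$f_\pi(\rho)=\mathbb E_V\,Z_\pi\big(V(\rho\otimes|0\rangle\langle0|)V^\dagger\big).\tag{1}$$
This is a cubic function of the reduced density matrix of a disk. By Schur–Weyl duality it is a linear combination of expectation values of sitewise permutations of three copies of $\rho$. The ancillas only affect the coefficients.

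## III. Extracting three-manifold invariants from three copies

**Theorem 1 (Invariants from three copies; informal).** *For every closed connected oriented three-manifold $M$ there are an admissible pattern $\pi$ and an integer $s$ with the following property. For every unitary fusion category $\mathcal C$ and every fixed depth $D$,*
$$\frac{f_\pi(\rho)}{f_{\pi^\circ}(\rho)}=\mathcal D^{\,s}\,\tau_{\mathcal C}(M)+O(e^{-cL})\qquad\text{uniformly over }\rho\in\Phi_D(\mathcal C),$$
*with $c>0$, provided the lattice is large enough to contain the pattern.*

For the simplest example, divide an annulus into three sectors carrying the three transpositions. Put a cyclic shift on the central disk for $\pi$, and the identity there for $\pi^\circ$. The ratio then converges to $1/\mathcal D$. This recovers the topological entanglement entropy without spurious contributions. Appendix C outlines the proof of Theorem 1, and Appendices D and E give the details.

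## IV. Classifying string-net phases

### A. A cubic order parameter

Inequivalent anyon theories have different partition functions on some closed three-manifold (Appendix F). The denominator in Theorem 1 is positive, so a linear combination of $f_\pi$ and $f_{\pi^\circ}$ separates the corresponding phases.

**Theorem 2 (Classifying string-net phases; informal).** *Fix two string-net models with inequivalent anyon theories and a depth $D$. On all large lattices, a cubic function of one constant-size reduced density matrix separates their depth-$D$ states with a constant margin.*

The restriction to inequivalent anyon theories is natural, since Morita equivalent string-net models are connected by a constant-depth circuit [10].

### B. An ML algorithm with three snapshots per state

Measure three copies of the state in random Pauli bases. On each of many well-separated disks, form the tensor product of the three snapshots, and average over the disks. The result is a feature vector of constant dimension, on which we train a linear classifier.

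Appendix G shows that $O(\epsilon^{-1}\log(1/\epsilon))$ labeled states give prediction error $\epsilon$ once $n$ is large enough. The running time is linear in $n$. The algorithm needs only upper bounds on $D$ and on the radius of the disk in Theorem 2.

### C. Two copies are not enough

**Proposition 1.** *There are two string-net models with inequivalent anyon theories, and distributions over their depth-one states, that no measurement on two copies distinguishes better than a random guess. In particular, no polynomial of degree at most two in the global density matrix separates these phases.*

Thus three is the least degree, and the least number of copies, that works for all pairs of string-net phases.

## V. Outlook

The main open extension is to states obtained from string-nets by quasi-adiabatic evolution. Our proof cancels gates exactly inside a patch, and it does not control the tails of such an evolution. A second question is how much the constants can be reduced. Rapid growth with $D$ is expected from hardness results for recognizing phases [11], but our bounds are probably far from optimal. It would also be interesting to know whether chiral phases, and phases in higher dimensions, can be classified with a number of copies that depends only on the dimension.

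## Appendices: contents and navigation guide

Appendix A collects the facts about string-nets that we use, and Appendix B discusses earlier work.

*Extracting invariants.* Appendix C explains the argument. Appendix D constructs the patterns, and Appendix E proves the detailed version of Theorem 1.

*Classifying phases.* Appendix F shows that partition functions determine the anyon theory. Appendix G proves Theorem 2 and the learning guarantee. Appendix H proves Proposition 1.

## Appendix A: Background on string-net states

### A.1 States on a cellulated sphere

Let the simple objects $a$ of $\mathcal C$ have dimensions $d_a$, so that $\mathcal D=\sum_ad_a^2$. Given a cellulation $X$ of the oriented sphere, a cell with $k$ sides carries the space
$$\mathcal H=\bigoplus_{a_1,\dots,a_k}\operatorname{Hom}(\mathbf 1,a_1\otimes\cdots\otimes a_k),\qquad\langle\mu,\nu\rangle=\mu^\dagger\nu .$$
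The normalized string-net state $\psi_X$ is supported on labelings in which adjacent cells assign dual labels to their common edge. There it is given by
$$\langle\psi_X|a,\mu\rangle\ \propto\ \operatorname{ev}(a,\mu)\prod_{\text{edges }\varepsilon}\sqrt{d_{a_\varepsilon}},\tag{2}$$
where $\operatorname{ev}$ evaluates the labeled dual graph.

On the triangular lattice this is the honeycomb model of [7], with each edge label stored in both adjacent sites. Versions that store each label once differ from it by a constant-depth circuit with ancillas. We embed the space of each triangle in $\mathbb C^q$.

We use three standard properties. The first two are forms of entanglement renormalization [12].

**(S1) Merging cells.** If a union of cells is a closed disk and $X'$ treats it as one cell, then $\psi_X=I\psi_{X'}$ for an isometry $I$ acting on that cell.

To see this, compose the vectors of the cells along the inner edges with weights $\sqrt{d_a}$. Joining two different cells in this way is unitary [13, Corollary 1.2]. Each remaining inner edge closes a loop around an inner vertex. The adjoint of that step is $\nu\mapsto\bigoplus_a\sqrt{d_a}\,\nu\otimes\mathrm{coev}_a$, which is $\sqrt{\mathcal D}$ times an isometry.

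Suppose a cell is a closed disk. Merging all other cells leaves a direct sum of maximally entangled vectors with nonzero weights. Hence the reduced state of that cell has full rank on its space $\mathcal H$.

**(S2) Collapsing a path.** Suppose cells $P,Q$ share a path of edges whose inner vertices have degree two, and $X'$ replaces this path by one edge. Then there are a register $R$ and isometries
$$J:\mathcal H'_P\to\mathcal H_P\otimes R,\qquad J':\mathcal H_Q\to\mathcal H'_Q\otimes R$$
with $J'\psi_X=J\psi_{X'}$.

Indeed, decompose $a_1\otimes\cdots\otimes a_l$ into simple objects $b$ in both cells. Then (2) becomes the state on $X'$ together with the vector
$$\sum_{a,j}\sqrt{d_{a_1}\cdots d_{a_l}/d_b}\;|a,j\rangle|a,j\rangle,$$
where $j$ indexes the copies of $b$. Its squared norm is $\mathcal D^{l-1}$ for every $b$, so an isometry controlled by $b$ prepares it.

**(S3) Local indistinguishability** [14]. In any ground state on the torus, the reduced state of a disk equals its reduced state on a triangulated sphere containing a neighborhood of that disk. The joint state of disks separated by a sufficiently large constant is a tensor product.

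### A.2 Turaev–Viro invariants

We use the state sum for polytope decompositions [13]. For a compact oriented three-manifold $N$,
$$\tau(N)=\mathcal D^{-\#\text{vertices}}\sum\ \prod_{\text{edges }\varepsilon}d_{a_\varepsilon}\prod_{3\text{-cells}}\operatorname{ev}.\tag{3}$$
The sum runs over labels of inner edges and dual bases of inner two-cells. Boundary vertices and edges are counted with exponent $1/2$. The result is a vector indexed by the boundary data. It does not depend on the decomposition of the interior, and gluing manifolds corresponds to contracting these vectors.

The state space of a two-sphere is one-dimensional. Consequently, if $N$ is a closed manifold $M$ with $k$ open balls removed, then
$$\tau(N)=\tau(M)\;t_1\otimes\cdots\otimes t_k,\tag{4}$$
where $t_i$ depends only on the cellulation of the $i$th boundary sphere. We also use
$$\tau(S^3)=\mathcal D^{-1},\qquad\tau\big(M\#(S^1\times S^2)\big)=\mathcal D\,\tau(M).\tag{5}$$
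Finally, $\mathcal Z(\mathcal C)$ is an anomaly-free unitary modular category [15], and $\tau_{\mathcal C}$ is the partition function of its unitary Reshetikhin–Turaev theory [16].

## Appendix B: Related work

**Learning phases.** Proposition 2 of [1] excludes linear order parameters by averaging over single-site unitaries, and our Proposition 1 applies the same averaging to two copies. Theorem 2 of [1] gives efficient learning under Assumption 1 of that paper, which we verify for string-net phases. The hardness results of [11] concern depths or correlation lengths that grow with $n$, so they are compatible with ours.

**Permutations of replicas.** Sheffer, Stern and Berg [5] obtain the invariant of the lens space $L(r,1)$ from $2r$ copies and four regions. They note that fine-tuned states may give non-universal values. They prove their conjecture when the lattice is reduced to a tetrahedron, whereas our patterns need a large lattice.

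Del Zotto, Gadde and Putrov [6] relate four-region invariants to arbitrary three-manifolds and verify the relation for Levin–Wen ground states. Their number of copies is half the number of tetrahedra in a bipartite triangulation. The identification of permuted string-net states with state sums, on which Lemma 4 builds, comes from [5, 6].

Sheffer [17] uses reflection positivity of local contributions to protect the complex phase of such invariants, and conjectures that measures of this kind distinguish any two theories. Positivity plays a similar role here, although we do not address his conjecture about locally achiral manifolds. Liang [18] finds that four copies are necessary and sufficient for certain fixed points when the operations are restricted to six regions.

**Invariance under circuits.** Haah, and Kato and Naaijkens, construct quantities that are invariant under constant-depth circuits [19]. These are defined through operator algebras on an annulus and come with no bound on polynomial degree.

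**Borrowed tools.** We use the theorem of Hilden and Montesinos [9], and Montesinos's idea of changing a branch set inside a ball that lifts to a ball. Splitting an atom off a probability distribution is the classical Doeblin argument for mixing. The reconstruction of an anyon theory from its partition functions is outlined in [6, Section 3.1]. We claim no novelty for that step, and include a proof by classical invariant theory [20] for completeness.

## Appendix C: Proof idea for extracting invariants

For a string-net state, $Z_\pi$ is essentially the state sum of $M_\pi$. A circuit changes this quantity only through gates near $\Gamma$.

Suppose first that these gates leave a gap somewhere on every edge of $\Gamma$. They then lie in disjoint disks around the vertices, and each disk lifts to a ball in $M_\pi$. A change inside a ball multiplies the state sum by a local factor. For admissible patterns this factor is nonnegative, and it is the same for $\pi$ and $\pi^\circ$. The two values of $Z$ are therefore in an exact topological ratio.

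A general circuit leaves no such gaps. However, a Haar-random patch can be replaced, without changing third moments, by a discrete random unitary that undoes the nearby gates with positive probability. This replacement depends on the unknown circuit, but it is used only in the analysis. With $L$ patches per edge, the probability that some edge has no gap decays exponentially in $L$.

The difficulty is that $Z_\pi$ is itself exponentially small in $L$, so rare outcomes might dominate its average. We exclude this by bounding every outcome by a product of positive edge weights. Each weight changes by at most a constant factor when one patch is changed.

## Appendix D: Every three-manifold arises from a pattern

In an admissible pattern, the relative permutation across an edge $e$ of $\Gamma$ is a cycle of length $m_e\in\{2,3\}$. We call $m_e$ the *type* of $e$. Each vertex has two edges of type 2 and one of type 3.

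The space $M_\pi$ is a threefold cover of $S^3$ branched over $\Gamma$. A small sphere around a vertex lifts to a connected surface of Euler characteristic $6-1-1-2=2$. Hence $M_\pi$ is a closed connected manifold. We orient it using the bra balls.

**Lemma 1.**

*(a) If an admissible pattern has $b$ faces carrying transpositions, then $M_{\pi^\circ}$ is the connected sum of $b-2$ copies of $S^1\times S^2$.*

*(b) For every closed connected oriented $M$ there are an admissible $\pi$ and $j\ge0$ such that $M_\pi$ is the connected sum of $M$ with $j$ copies of $S^1\times S^2$.*

*(c) There is an admissible pattern with $b=3$ and $M_\pi=S^3$.*

*Proof.* Two kinds of balls lift to single balls.

The first kind contains two parallel unknotted arcs whose monodromies are different transpositions. Its preimage is an interval times the connected threefold cover of a disk with two simple branch points, and that cover is a disk.

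The second kind is a regular neighborhood of an edge of type 3, which meets $\Gamma$ in the shape of a letter H. The edge lifts to one arc, and the ball lifts to a regular neighborhood of that arc.

Exchanging one kind for the other, with the cover fixed outside, replaces a ball by a ball. It therefore preserves the covering manifold.

We also note the effect of adding a small split unknot whose monodromy is a transposition. This removes a ball from each of two sheets and joins them by $S^2\times[0,1]$. On a connected cover it adds a summand $S^1\times S^2$.

(a) In $\pi^\circ$, the faces at both ends of an edge of type 3 carry the identity. Replace each H by two arcs, opening a channel between these faces. The branch set becomes $b$ disjoint circles, one around each odd face. The cover consists of three copies of $S^3$ joined by $b$ tubes, and it is connected. This proves (a).

(b) By Hilden and Montesinos [9], $M$ is a threefold cover of $S^3$ branched over a knot, with every meridian acting as a transposition. Taking the mirror image if necessary gives the desired orientation. In a diagram of the knot, the three arcs at each crossing carry either three different transpositions or the same one.

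We first remove crossings of the latter kind. At a crossing colored by $t$, add a small horizontal circle centered on the crossing, at a height between the two strands. It bounds a disk disjoint from the link, so it is a split unknot. Give one of its arcs a color $t'\ne t$, and let $t''$ be the third transposition. The circle then has colors $t',t''$, and the lower strand successively has colors $t,t'',t',t$. All five resulting crossings have three colors. After $j$ such steps the diagram is still connected, and the cover has gained $j$ summands $S^1\times S^2$.

Place the link in the equatorial sphere, except inside small balls around the crossings. Away from these balls, the cover is trivial over both open hemispheres. Passing through a region $F$ of the diagram therefore defines a permutation $\pi_F$ of the sheets. Number the sheets so that the outer region has the identity.

Adjacent regions have opposite parity. At a crossing with three colors, the two odd regions carry different transpositions, and the crossing ball is of the first kind. Replace the crossing by an H whose middle edge separates the two odd regions. The resulting pattern is admissible, and the covering manifold is unchanged.

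(c) Apply the construction to the standard three-colored trefoil diagram, whose three petals are the odd regions. The trefoil is a union of two trivial two-string tangles. Each lifts to a ball, so the cover is $S^3$. ∎

By (5) and part (a), $\tau_{\mathcal C}(M_{\pi^\circ})=\mathcal D^{b-3}>0$. Define
$$r_{\mathcal C}(\pi)=\frac{\tau_{\mathcal C}(M_\pi)}{\tau_{\mathcal C}(M_{\pi^\circ})}.\tag{6}$$
This equals $\mathcal D^{3-b+j}\tau_{\mathcal C}(M)$ for the pattern in (b), and $1/\mathcal D$ for the pattern in (c).

## Appendix E: Proof of the three-copy estimate

We first specify the geometry in (1). Put $\ell=D+10$, in lattice spacings. Fix a drawing of $\Gamma$ along lattice edges and dilate it by the factor $(20L+1000)\ell$.

- On each edge of $\Gamma$, choose $L$ lattice points spaced $20\ell$ apart in the middle of a straight segment. Each is the center of an *edge patch* of radius $5\ell$, with a *core* of radius $3\ell$.
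- Each vertex of $\Gamma$ is the center of a *vertex patch* of radius $102\ell$, with a core of radius $100\ell$.

Regions are always unions of triangles, and these radii leave room for rounding. The number of ancillas per site is chosen large enough for Lemma 3 below. Both $f_\pi$ and $f_{\pi^\circ}$ depend only on a disk of radius $O(L)$. The function $f_{\pi^\circ}$ is real because $P_{\pi^\circ}$ is Hermitian.

**Theorem 3 (Theorem 1, detailed restatement).** *Fix an admissible pattern $\pi$ with its drawing, a depth $D$, a site dimension $q$, and finitely many unitary fusion categories whose site spaces embed in $\mathbb C^q$. There are constants $C$ and $0<\eta<1$ such that, for each of these categories $\mathcal C$, all $L\ge C$, all $n\ge CL^2$ and all $\rho\in\Phi_D(\mathcal C)$,*
$$f_{\pi^\circ}(\rho)\ge e^{-CL},\qquad\left|\frac{f_\pi(\rho)}{f_{\pi^\circ}(\rho)}-r_{\mathcal C}(\pi)\right|\le C\eta^L .$$

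Together with Lemma 1(b), this gives Theorem 1. Throughout this appendix, constants may depend on the fixed data but not on $L$, $n$ or $\rho$. The value of $C$ may change between occurrences.

### E.1 Patterns with two or three regions

For pure states, $Z_\pi$ is unchanged by an isometry acting within one face. It is also unchanged when every $\pi_F$ is replaced by $\alpha\pi_F\beta$ for fixed $\alpha,\beta\in S_3$. We view a bipartite vector $y$ as a matrix and write $\|y\|_p$ for its Schatten norm.

**Lemma 2.**

*(a) For two parties whose relative permutation is an $m$-cycle, $Z(y)=\|y\|_{2m}^{2m}$ for every unit vector $y$. For unit vectors $y_1,\dots,y_6$,*
$$|\langle y_4\otimes y_5\otimes y_6|P|y_1\otimes y_2\otimes y_3\rangle|\le\max_i\|y_i\|_{2m}^{2m}.$$

*(b) A unitary on sites of total dimension $N$ is a linear combination of products of single-site unitaries, with coefficients of total modulus at most $N$. In particular, it changes $\|y\|_{2m}$ by a factor of at most $N$.*

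*(c) For three parties, of which $A$ and $B$ carry different transpositions and the third carries an even permutation, every pure state satisfies*
$$Z=\operatorname{tr}\big[\rho_{AB}(\rho_A\otimes\rho_B)\big]\ge0.$$

*Proof.* (a) The $m$-cycle contributes the trace of a product of $2m$ matrices, alternating between kets and adjoints of bras. Hölder's inequality bounds this trace. When $m=2$, the remaining copy contributes an overlap of modulus at most one. When all six vectors are equal, the value is $\operatorname{tr}(yy^\dagger)^m$.

(b) Expand in the $N^2$ products of Weyl operators. The squared moduli of the coefficients sum to one. Product unitaries preserve Schatten norms, and the same bound applies to the inverse unitary.

(c) Multiply by the inverse of the even permutation and then conjugate, so that the three permutations become $(12)$, $(13)$ and the identity. Contracting indices gives the formula, which is the trace of a product of two positive operators. ∎

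### E.2 An exact state-sum formula

Along a cycle of length $m$, the amplitudes (2) give an edge the weight $d_a^m$, whereas (3) requires $d_a$. Ancillas correct this exactly.

**Lemma 3.** *There are finite probability vectors $\lambda^a$, depending on $a$ only through $d_a$, and constants $\kappa_m>0$ such that*
$$\sum_j(\lambda^a_j)^m=\kappa_m\,d_a^{1-m}\qquad(m=1,2,3).$$

*Proof.* Let $s_m=1+2^m+3^m$. The map from $(x_1,x_2,x_3)$ to its first three power sums has a nonzero Jacobian at $(1,2,3)$. For large $N$ we can therefore find positive $x_i^a$ with
$$\sum_i(x^a_i)^m=s_m\,\frac{Nd_a}{\lfloor Nd_a\rfloor}\qquad(m=1,2,3).$$
Let $\lambda^a$ list each number $x^a_i/(6Nd_a)$ exactly $\lfloor Nd_a\rfloor$ times. Then $\kappa_m=s_m6^{-m}N^{1-m}$, and $\kappa_1=1$. ∎

To *flatten* an edge with label $a$, prepare $\sum_j\sqrt{\lambda^a_j}\,|j\rangle|j\rangle$ on ancillas in its two adjacent cells. This is a gate on those cells, controlled by the label. Gates for different edges commute. On the triangular lattice, any set of edges can be flattened in depth three.

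We need a formula that allows arbitrary changes inside certain cells. Let $X$ be a cellulation of the sphere with some *marked cells*, which are pairwise disjoint closed disks. Suppose $\Gamma$ meets each marked cell in an arc or a tripod, which touches the boundary of the cell only at its ends. These ends are distinct corners of the cell. Outside the marked cells, $\Gamma$ runs along edges of $X$. Let $\psi_X^\flat$ be $\psi_X$ with those edges flattened.

The graph divides marked cell $i$ into two or three sectors. Let $Y_i$ be any isometry from the space of that cell to a tensor product with one factor per sector. Each factor is assigned to the face containing its sector.

Complete cell $i$ to a small sphere $X_i$ by joining the ends of its arc or tripod to one new vertex outside the cell. This produces a circle or a theta graph. Give its faces the permutations of the sectors, and define
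$$\zeta_i(Y_i)=Z\big(Y_i\psi^\flat_{X_i}\big).$$
By Lemma 2, this number is nonnegative and is the same for $\pi$ and $\pi^\circ$. It is positive when the cell contains an arc.

**Lemma 4.** *There is a constant $c_X>0$, independent of the isometries $Y_i$, such that for both $\omega=\pi$ and $\omega=\pi^\circ$,*
$$Z_\omega\Big(\big(\textstyle\bigotimes_iY_i\big)\psi_X^\flat\Big)=c_X\,\tau(M_\omega)\prod_i\zeta_i(Y_i).$$

*Proof.* Glue the six balls along the unmarked cells only, and call the result $N$. It is obtained from $M_\omega$ by removing the preimage of a thin open ball around each marked cell. This preimage is one ball for a tripod or an arc of type 3, and two balls for an arc of type 2. The boundary of $N$ is tiled by the six copies of each marked cell.

Insert (2) for the three kets and three bras. Contracting the unmarked cells identifies labels and basis vectors exactly as in the state sum for $N$, and each ball contributes its evaluation. The edge weights are as follows.

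- An edge of $N$ that does not lie over $\Gamma$ belongs to one ket and one bra, so it has weight $d_a$.
- An edge over $\Gamma$ corresponds to a cycle of some length $m\in\{1,2,3\}$. It has weight $d_a^m\sum_j(\lambda_j^a)^m=\kappa_md_a$.

These agree with (3) up to constants and an extra factor $\sqrt{d_a}$ on each boundary edge. Hence $Z_\omega$ is $c_0$ times the contraction of $\tau(N)$ with one tensor for each marked cell. That tensor consists of the matrix elements of $(Y_i^\dagger)^{\otimes3}P_\omega Y_i^{\otimes3}$, multiplied by the extra boundary factors.

The constant $c_0>0$ collects the normalization of $\psi_X$, the factors $\kappa_m$, and a power of $\mathcal D$. It is the same for $\pi$ and $\pi^\circ$, because they have the same edge types and the same number of preimages of every vertex.

Equation (4) now gives
$$Z_\omega=c_0\,\tau(M_\omega)\prod_iu_i,$$
where $u_i$ depends only on cell $i$, the permutations of its sectors, and $Y_i$.

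Apply the same calculation to $X_i$. The ball around the marked cell and its complement both lift to balls, so the covering manifold is $S^3$ or $S^3\sqcup S^3$. Thus $\zeta_i(Y_i)=c_iu_i$, where $c_i>0$ is again common to both patterns. Take $c_X=c_0/\prod_ic_i$. ∎

### E.3 Proof of Theorem 3

Discard the gates that cannot influence the disk supporting $f_\pi$ and $f_{\pi^\circ}$. By (S3), we may then replace the torus with a triangulated sphere. Including the ancillas, the state becomes $U\psi^\flat$. Here $\psi^\flat$ is flattened along all lattice edges of $\Gamma$, and $U$ is a circuit of depth $D+3$ that begins by undoing the flattening.

One gate is in the *future* of another if a time-ordered chain of overlapping gates leads from the earlier one to it. The *past* is defined in the same way. Every such chain in $U$ has diameter less than $\ell$.

**Step 1: Replacing the Haar measure.** For a patch $\beta$, let $Q_\beta$ consist of the gates of $U$ that touch its core, together with their future. These gates lie inside the patch and can be moved to the end of the circuit. Let $V_\beta^*$ be the inverse of their product.

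By Carathéodory's theorem, the Haar average of $V^{\otimes3}\otimes\overline V^{\otimes3}$ equals its average under a finitely supported distribution. Multiplying all atoms on the right by a fixed unitary preserves this equality. We may therefore move one chosen atom to $V^*_\beta$. Its probability is at least some $p>0$ that depends only on the dimensions of the two kinds of patch.

Use these distributions, independently, in (1). Call a patch *cleared* if the chosen atom is drawn. Clearing deletes both $Q_\beta$ and the patch unitary. Treat the unitaries of uncleared patches as a last layer of gates.

For each outcome, *prune* the circuit by keeping only the gates that act on more than one face, together with their past. The other gates can be moved to the end, and each acts within one face. Pruning therefore preserves $Z_\pi$ and $Z_{\pi^\circ}$. From now on these symbols denote the values for the sampled outcome.

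Pruned circuits have two properties.

**(P1)** Every remaining gate lies within distance $\ell$ of $\Gamma$ or of an uncleared patch. None touches the core of a cleared patch.

**(P2)** Suppose two outcomes differ only at $\beta$, which is cleared in the first. Then the second pruned circuit equals the first followed by a unitary supported within distance $\ell$ of $\beta$.

Property (P1) follows from the definitions. For (P2), the gates deleted by clearing form a set closed under taking the future. Hence the first pruned circuit is a part of the second that is closed under taking the past. Every additional gate is one of the deleted gates or lies in the past of one.

**Step 2: Outcomes with a gap on every edge.** For an edge $e$, let the strip $S_e$ consist of the points within $7\ell$ of $e$ and at least $90\ell$ from the vertices of $\Gamma$. Edges meet at angles of at least $60^\circ$, so the strips can be chosen as pairwise disjoint closed disks.

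Let $T$ be the union of the strips and the disks of radius $105\ell$ around the vertices. It is a regular neighborhood of $\Gamma$, and it supports every pruned circuit.

Let $\mathcal G$ be the event that each edge of $\Gamma$ has a cleared edge patch. On $\mathcal G$, choose one such patch per edge, and remove from $T$ a transverse band two lattice rows wide through its center. By (P1), no remaining gate touches these bands. What is left of $T$ is a disjoint union of closed disks, each meeting $\Gamma$ in a tripod.

Merge each of these disks into a marked cell using (S1). Absorb the flattening and the gates inside it into its isometry. Lemma 4 gives
$$Z_\pi=r_{\mathcal C}(\pi)\,Z_{\pi^\circ}\quad\text{and}\quad Z_{\pi^\circ}\ge0\qquad\text{on }\mathcal G.\tag{7}$$

**Step 3: Positive weights that control every outcome.** Suppose first that all vertex patches are cleared. By (P1), the pruned circuit is a product of unitaries $G_e$ supported in the strips. Each $G_e$ depends only on the outcomes of the patches on $e$.

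The complement of $T$ consists of one disk in each face. Merge each of these disks, and each strip, into a single cell by (S1). Then use (S2) to collapse the two long sides of every strip, with the strip in the role of $P$. The resulting cellulation $X_0$ has a bounded number of edges. It therefore ranges over a finite set as $L$ varies.

Mark the strip cells. Up to isometries acting on the disks outside $T$, the state is
$$\varphi_0=\Big(\bigotimes_eY_e\Big)\psi^\flat_{X_0}.$$
The isometry $Y_e$ restores the physical strip, flattens the lattice edges of $\Gamma$ inside it, and applies $G_e$. Its output also includes the two registers from (S2), one in each adjacent face. Set
$$\zeta_e=\zeta_e(Y_e)=\|Y_e\psi^\flat_{X_e}\|_{2m_e}^{2m_e},\qquad W=\prod_e\zeta_e .$$
These weights are functions of the edge patches alone. We use them for all outcomes, whether or not the vertex patches are cleared. Each party in the definition of $\zeta_e$ has dimension at most $e^{CL}$, so $W\ge e^{-CL}$.

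Lemma 4, applied to $X_0$, gives
$$Z_{\pi^\circ}\ge W/C\qquad\text{when all vertex patches are cleared}.\tag{8}$$

We next show that
$$|Z_\pi|\le CW\quad\text{and}\quad|Z_{\pi^\circ}|\le CW\qquad\text{for every outcome}.\tag{9}$$
The marked cell of $X_e$ has a full-rank reduced state, and $X_e$ ranges over a finite set. Every unit vector $u$ of this cell is therefore obtained by contracting $\psi^\flat_{X_e}$ with a vector of bounded norm on the two outer cells. Expand that vector in a product basis. Contracting with a product of unit vectors cannot increase a Schatten norm, so
$$\|Y_eu\|_{2m_e}^{2m_e}\le C\zeta_e.\tag{10}$$

By (P2), the state for an arbitrary outcome is $K\varphi_0$, where $K$ is a unitary on a bounded number of sites near the vertices. These sites lie in $T$, so $K$ commutes with the isometries used outside $T$. Expand $K$ as in Lemma 2(b), and expand $\psi^\flat_{X_0}$ in a product basis of its cells.

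This writes $K\varphi_0$ as a sum of boundedly many terms with bounded coefficients. Each term is a product of unit vectors on the unmarked cells and one bipartite unit vector $y_e$ per strip. The vector $y_e$ is a product unitary applied to some $Y_eu$, so it satisfies the bound (10).

Insert this expansion for all three kets and bras. The unmarked cells contribute factors of modulus at most one. By Lemma 2(a), strip $e$ contributes at most $C\zeta_e$. This proves (9).

**Step 4: Gaps remain likely after weighting.** Fix all patches except one edge patch $\beta$. By (P2) and Lemma 2(b), every value of $W$ is at most $C$ times its value when $\beta$ is cleared. Hence
$$\mathbb E_\beta\big[W\,\mathbf 1(\beta\text{ cleared})\big]\ge\frac pC\,\mathbb E_\beta W .$$
Put $\eta=1-p/C$. Then $\mathbb E_\beta[W\,\mathbf 1(\beta\text{ not cleared})]\le\eta\,\mathbb E_\beta W$. Apply this inequality successively to the $L$ patches on an edge, and sum over the edges. We obtain
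$$\mathbb E[W\mathbf 1_{\mathcal G^c}]\le C\eta^L\,\mathbb EW.\tag{11}$$
Equations (7), (9) and (11) imply
$$|f_\pi-r_{\mathcal C}(\pi)f_{\pi^\circ}|\le C\eta^L\,\mathbb EW.\tag{12}$$

It remains to bound the denominator. On $\mathcal G$, every outcome contributes nonnegatively by (7), so we may keep only those with all vertex patches cleared. If $\Gamma$ has $v$ vertices, this event has probability at least $p^v$ and is independent of the edge patches. Using (8) on these outcomes and (9) on $\mathcal G^c$ gives
$$f_{\pi^\circ}\ge\frac{p^v}{C}\,\mathbb E[W\mathbf 1_{\mathcal G}]-C\,\mathbb E[W\mathbf 1_{\mathcal G^c}].$$
By (11), this is at least a positive constant times $\mathbb EW$ once $L$ exceeds a constant. The first claim follows from $W\ge e^{-CL}$, and the second follows by dividing (12) by $f_{\pi^\circ}$. ∎

## Appendix F: Partition functions determine the anyon theory

**Lemma 5.** *Let $\mathcal A,\mathcal B$ be unitary fusion categories. If $\tau_{\mathcal A}(M)=\tau_{\mathcal B}(M)$ for every closed oriented three-manifold $M$, then $\mathcal Z(\mathcal A)$ and $\mathcal Z(\mathcal B)$ are equivalent as braided fusion categories.*

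*Proof.* We use the following consequence of invariant theory. Consider two families of tensors of matching shapes, built on two finite lists of Hilbert spaces of matching dimensions and on their duals. If all complete contractions of the tensors and their adjoints agree, then there are unitaries between the spaces that carry one family to the other.

For finite families, this holds because complete contractions span the polynomial invariants of a product of unitary groups, and these invariants separate orbits [20]. Compactness of the group extends the statement to infinite families.

*Anyon labels.* The torus state space has dimension $\tau(T^3)$ and an orthonormal basis $|a\rangle$ indexed by anyons. Take the tensors assigned to all cobordisms between disjoint unions of tori. This family is closed under adjoints, and its complete contractions are partition functions of closed manifolds. One unitary $u$ therefore intertwines all these tensors for the two theories.

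Consider a pair of pants times a circle, with the circle taken as the meridian. It defines the product
$$|a\rangle\otimes|b\rangle\mapsto\delta_{ab}\,S_{0a}^{-1}|a\rangle,\qquad S_{0a}>0.$$
The unitary $u$ maps minimal idempotents $S_{0a}|a\rangle$ to minimal idempotents. It therefore maps anyon basis vectors to anyon basis vectors, and we use it to identify the labels.

Link complements are among the cobordisms considered. Hence all invariants of colored framed links in all closed three-manifolds agree. In particular, the quantum dimensions and fusion multiplicities agree.

*Fusion spaces.* Now take the spaces $\operatorname{Hom}(a\otimes b,c)$ of the anyon theory, with the trace inner product. Consider the tensors
$$\operatorname{tr}\big[\mu_2(\mu_1\otimes1)(1\otimes\nu_1^\dagger)\nu_2^\dagger\big],\qquad\operatorname{tr}\big[\mu\,c_{a,b}\,\nu^\dagger\big],$$
where $c_{a,b}$ is the braiding and associators are implicit. Up to factors fixed by the quantum dimensions, these are the $F$- and $R$-symbols. Each tensor, and its adjoint, is $\mathcal D$ times the invariant of a ribbon graph in $S^3$.

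Contracting an index sums over an orthonormal basis at two vertices of these graphs. By the gluing law for spheres with three marked points [16], this amounts to removing balls around the two vertices and gluing their boundaries, up to a factor $\mathcal D^{-1}$. After all indices have been contracted, no vertices remain. Every complete contraction is thus a fixed power of $\mathcal D$ times a colored link invariant in a closed manifold.

These numbers agree for the two theories, since $\mathcal D=1/\tau(S^3)$ also agrees. There are therefore unitaries between the fusion spaces that preserve the $F$- and $R$-symbols. They define a braided equivalence. ∎

## Appendix G: Proof of efficiency for classifying string-net phases

**Theorem 4 (Theorem 2, detailed restatement).** *Let $\mathcal A,\mathcal B$ be unitary fusion categories whose centers are not braided equivalent. Fix a depth $D$ and a site dimension $q$ large enough for both models. There are a disk $\Omega$ and a Hermitian operator $O$ on three copies of $\Omega$, both independent of $n$, such that for all sufficiently large $n$,*
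$$\operatorname{tr}(O\rho_\Omega^{\otimes3})>1\ \text{ for all }\rho\in\Phi_D(\mathcal A),\qquad\operatorname{tr}(O\rho_\Omega^{\otimes3})<-1\ \text{ for all }\rho\in\Phi_D(\mathcal B).$$
*The same holds for every translate of $\Omega$.*

*Proof.* If the total quantum dimensions differ, take the pattern of Lemma 1(c). Otherwise, Lemma 5 gives a manifold $M$ with $\tau_{\mathcal A}(M)\ne\tau_{\mathcal B}(M)$. We may take $M$ connected, since $\tau$ is multiplicative under disjoint union, and use the pattern of Lemma 1(b).

In either case, $\Delta=r_{\mathcal A}(\pi)-r_{\mathcal B}(\pi)$ is nonzero. Choose $L$ so that the error in Theorem 3 is at most $|\Delta|/4$, and set
$$g(\rho)=\operatorname{Re}\left[\overline\Delta\left(f_\pi(\rho)-\frac{r_{\mathcal A}(\pi)+r_{\mathcal B}(\pi)}2\,f_{\pi^\circ}(\rho)\right)\right].$$
Then $g\ge|\Delta|^2e^{-CL}/4$ on $\Phi_D(\mathcal A)$, and $g\le-|\Delta|^2e^{-CL}/4$ on $\Phi_D(\mathcal B)$. The function $g$ is the expectation of a Hermitian operator on three copies of a disk, and rescaling it gives $O$. Theorem 3 does not depend on where the pattern is placed. ∎

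When $q$ is a power of two, this is Assumption 1 of [1], with truncation degree three, constant subsystem size and constant normalization. The learning theorem of [1] therefore applies to these phases with no further hypothesis. Averaging over many disks gives a stronger guarantee.

Let $\sigma^{(1)},\sigma^{(2)},\sigma^{(3)}$ be independent randomized Pauli snapshots of $\rho$. Each is a product over qubits of operators $3|s\rangle\langle s|-\mathbb I$ and has expectation $\rho$ [2]. Choose $J\ge n/C$ translates $\Omega_j$ of $\Omega$ whose light cones are separated as in (S3), and define
$$x=\frac1J\sum_{j=1}^J\sigma^{(1)}_{\Omega_j}\otimes\sigma^{(2)}_{\Omega_j}\otimes\sigma^{(3)}_{\Omega_j}.$$
Here the translates are identified with $\Omega$, so $x$ is a Hermitian matrix of constant size. Label a state by $y=1$ for $\mathcal A$ and $y=-1$ for $\mathcal B$.

**Corollary 1.** *In the setting of Theorem 4, let $q$ be a power of two. There is a constant $C$ such that the following hold for $n\ge C$ and $\epsilon,\delta\in(0,1)$.*

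*(a) For every state in $\Phi_D(\mathcal A)\cup\Phi_D(\mathcal B)$, the sign of $\operatorname{tr}(Ox)$ equals $y$ with probability at least $1-e^{-n/C}$.*

*(b) Draw $N=\lceil C\epsilon^{-1}\log(2/(\epsilon\delta))\rceil$ labeled states independently from any distribution on this union, and take three snapshots of each. With probability at least $1-\delta-Ne^{-n/C}$, linear programming finds a classifier whose error on a new three-snapshot example is at most $\epsilon$. Training takes time $O(nN)+\operatorname{poly}(N,\log n)$, and prediction takes $O(n)$ arithmetic operations.*

*Proof.* By (S3), the reduced state on the disks $\Omega_j$ is a tensor product. Hence $y\operatorname{tr}(Ox)$ is an average of $J$ independent bounded variables. Each has mean greater than one by Theorem 4. Hoeffding's inequality shows that $y\operatorname{tr}(Ox)\ge1/2$ except with probability $e^{-n/C}$. This proves (a).

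For (b), search for a Hermitian matrix $H$ with $y_i\operatorname{tr}(Hx_i)\ge1$ on all training examples. This linear program has a constant number of variables. The choice $H=2O$ is feasible except with probability $Ne^{-n/C}$.

Linear classifiers in constant dimension have constant VC dimension, and so do their error sets in the space of labeled examples. By the $\epsilon$-net theorem [21], with probability at least $1-\delta$, every such classifier with error greater than $\epsilon$ misclassifies one of the $N$ examples. Any feasible $H$ therefore has error at most $\epsilon$. Computing one feature vector takes $O(n)$ operations. ∎

**The conjecture of Sheffer, Stern and Berg.** For $\mathbb Z_N$ gauge theory with twist $k$, and a suitable orientation of the lens space [22],
$$\tau(L(N,1))=\frac1N\sum_{j=0}^{N-1}e^{2\pi ikj^2/N}.\tag{13}$$
This equals $1$ for $k=0$ and has modulus less than $1$ for $k=1$. The two anyon theories are therefore inequivalent.

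By Theorem 4, one operator on three replicas has different expectations in these phases after averaging over any family of circuits of a given fixed depth, on every sufficiently large lattice. Since $3<2N$, Conjecture 1 of [5] fails for such families, for every prime $N$. This includes the local phase gates proposed there, and the case $N=2$ of the toric code and the double semion model.

## Appendix H: Two copies cannot classify all string-net phases

*Proof of Proposition 1.* Let $\mathcal C$ define the $\mathbb Z_3$ gauge theory with twist $1$, and let $\overline{\mathcal C}$ be its complex conjugate. By (13), their invariants on $L(3,1)$ are $i/\sqrt3$ and $-i/\sqrt3$. Their anyon theories are thus inequivalent. If $\rho$ is a ground state of the first model, then $\overline\rho$ is a ground state of the second, up to a choice of basis on each site.

Let $V$ be a product of independent Haar-random single-site unitaries. It can be implemented in depth one. By Schur–Weyl duality, $\mathbb E\,(V\rho V^\dagger)^{\otimes2}$ is the orthogonal projection of $\rho^{\otimes2}$ onto the span of the operators that swap the two copies on a set of sites $A$. It is therefore determined by the purities $\operatorname{tr}\rho_A^2$.

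These purities are the same for $\rho$ and $\overline\rho$. Hence
$$\mathbb E\,(V\rho V^\dagger)^{\otimes2}=\mathbb E\,(V\overline\rho V^\dagger)^{\otimes2}.$$
Every measurement on two copies has the same outcome distribution for both ensembles. Every polynomial of degree at most two has the same mean on both, so it cannot be positive on one phase and nonpositive on the other. ∎
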